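# Violated scenarios as validation data: certifying non-convex scenario designs with dithered penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*— In scenario optimization with constraint relaxation, the existing complexity-based upper bounds count every violated scenario as a failure. They therefore cannot tell small violations from large ones, and they are void when all scenarios are violated, as in least squares. We remove this limitation for i.i.d. scenarios, with no convexity and no structure on the decision space. The penalties may be tuned on the data at will, and are then perturbed by a small random dither. If $k$ re-weighted scenarios reproduce a decision and satisfy an observable inequality, then all other scenarios, violated or not, can serve as a validation set for that decision, whichever algorithm produced it. The confidence parameter is divided by an explicit factor, which is optimal up to a constant to the power $k$. This gives two-sided bounds on the whole distribution of the constraint function and on any prescribed property. For exact solutions and a sufficient range of weights, $k$ never exceeds the usual complexity. It is polylogarithmic in the sample size for smooth constraints in fixed dimension, under a common nominal penalty, quadratic growth and a bounded density. Neither the dither nor the inequality can be omitted.**

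## I. Introduction

The scenario approach uses one sample both to make a decision and to certify it, [1]–[4]. The sample consists of $N$ independent scenarios $\delta_1,\dots,\delta_N$ from a probability space $(\Delta,\mathcal D,\mathbb P)$, where $\mathbb P$ is unknown. With constraint relaxation, the decision is obtained from the program

$$\min_{x\in\mathcal X,\ \xi_i\ge0}\ c(x)+\sum_{i=1}^N w_i\xi_i\qquad\text{subject to: } f(x,\delta_i)\le\xi_i,\quad i=1,\dots,N. \tag{1}$$

Usually all penalties $w_i$ equal a parameter $\rho$, which trades the cost $c$ against violation. For $f\ge0$, (1) is regularized empirical risk minimization. The behavior of a decision $x$ on new cases is described by

$$V(x,\ell):=\mathbb P\{\delta: f(x,\delta)>\ell\},\qquad \ell\in\mathbb R.$$

Garatti and Campi [1] bounded $V(x^*,\ell)$ at the solution $x^*$ of (1), for levels $\ell\le0$ and without convexity. Their bounds use the *complexity* $s^*$, the size of a smallest sub-sample that contains all violated scenarios and returns $x^*$. Carè, Campi and Garatti [5] have since treated properties that play no role in the design. Calafiore found the exact worst-case confidence of bounds based on $s^*$, [6], and made them simultaneous over nested tests, [7].

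When these upper bounds are applied to (1), only satisfied scenarios speak in favor of the decision. If one scenario in five is slightly violated, the certified probability of a catastrophic violation stays above one in five, however large $N$ is. If every scenario has a positive loss, then $s^*=N$ and nothing is certified. Moreover, tuning $\rho$ is handled in [1] by a union bound over a grid.

The main contribution of this paper is to show that violated scenarios can also be used as evidence. We replace the support sub-sample by an *anchor*, a sub-sample whose penalties are re-tuned to stand in for the others. Theorem 1 states that, after the penalties are dithered, any procedure valid for an independent validation set can be run on the scenarios outside an anchor, at an adjusted confidence. Theorem 2 bounds the size of anchors, and Theorem 3 shows that the adjustment is of the right order.

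Several ingredients have precedents. Anchors are relatives of compression sets, [8], and of coresets, [9]. A compression bound does not apply to them, because one real weight can encode the whole sample. Rounding the weights certifies a different decision, which says nothing about the original one when the property of interest is discontinuous. Random weights are familiar from the weighted bootstrap, [10]. A change of variables from noise to minimizer underlies objective perturbation, [11], where smoothness, strong convexity and bounded gradients are assumed. The form of our conclusion is that of a max-information bound, [12]. Our main lemma adapts the cap-covering idea of Ewald, Larman and Rogers [13], which was applied to differences of convex functions in [14].

## II. Main results

The set $\mathcal X$ is arbitrary, and so are the real functions $c$ and $f$. Measurability of the events and maps considered is assumed throughout. Write $[N]=\{1,\dots,N\}$ and $g=\max\{f,0\}$, and for $v\in\mathbb R^N$ let

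$$F_v(x):=c(x)+\sum_{i=1}^N v_i\,g(x,\delta_i).$$

Program (1) amounts to minimizing $F_w$. Ties are broken by a fixed total order on $\mathcal X$: we call $x$ *the solution for $v$* if it minimizes $F_v$ and precedes all other minimizers.

Three constants are fixed before seeing the data: a dither amplitude $\eta>0$, a range $R>0$ and a ratio $\lambda\in(0,1]$. The penalties are then formed in two steps.

1. The user inspects the scenarios and chooses nominal penalties $\rho_1,\dots,\rho_N\ge0$ by any rule. For example, the user may scan a continuum of values of $\rho$, or down-weight outliers.
2. Variables $\zeta_1,\dots,\zeta_N$ are drawn once, uniformly in $[0,1]$, independently of each other and of all that precedes. The penalties are $w_i=\rho_i+\eta\zeta_i$.

### A. Validation on the design scenarios

Let $Q(x)=\{i: f(x,\delta_i)>0\}$. For $T\subseteq[N]$, let $w^T$ be $w$ with the entries outside $T$ set to zero.

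**Definition 1:** A set $I\subseteq[N]$ is an *anchor* of $x\in\mathcal X$ if there is $v\in[0,R]^N$, vanishing outside $I$, such that $x$ is the solution for $v$ and, either for $T=[N]$ or for $T=I\cup Q(x)$,

$$F_v(y)-F_v(x)\ \ge\ \lambda\,\big|F_{w^T}(y)-F_{w^T}(x)\big|\qquad\text{for all } y\in\mathcal X. \tag{2}$$

⋆

In words, the small program returns $x$, and it separates $x$ from each competitor by at least a fraction $\lambda$ of their difference in the large program. This can be decided without knowing $\mathbb P$. An anchor need not contain the violated scenarios.

Denote by $\delta_{I^c}$ the list of scenarios outside $I$, and by $\Pr$ the probability over the scenarios and the randomization. For $\beta\in(0,1)$, put

$$\Lambda:=16\Big(1+\frac{R}{\lambda\eta}\Big),\qquad \beta_k:=\frac{\beta}{2(k+1)(k+2)\binom Nk\Lambda^k}.$$

**Theorem 1:** Let $0\le k<N$. For each $x\in\mathcal X$, let $A_k(x)\subseteq\Delta^{N-k}$ be a set, not depending on the sample, with $\mathbb P^{N-k}(A_k(x))\le\alpha$. Then

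$$\Pr\{\text{some }x\text{ has an anchor }I\text{ of size }k\text{ with }\delta_{I^c}\in A_k(x)\}\ \le\ 2\binom Nk\Lambda^k\alpha. \tag{3}$$

In particular, if $\alpha=\beta_k$ for each $k$, the probability that this event occurs for some $k<N$ is at most $\beta$. ⋆

*Proof:* See Section III-A. ∎

One should think of $A_k(x)$ as the set of validation samples on which a statistical procedure reaches a wrong conclusion about a fixed $x$. The theorem covers all decisions at once. Thus $x$ may come from a global solver, a local solver or a heuristic, and the anchor need not be minimal.

Here are two instances. A *property* is any prescribed family of failure sets $\mathcal F(x)\subseteq\Delta$, for example one defined by a simulator. Its risk is $\pi(x)=\mathbb P(\mathcal F(x))$. We write $\mathrm{kl}(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

**Corollary 1:** Each of the following holds with probability at least $1-\beta$, simultaneously for all $x$ and all anchors $I$ of $x$ with $k=|I|<N$.

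(a) For all $\ell\in\mathbb R$,

$$\Big|V(x,\ell)-\frac{\#\{i\notin I: f(x,\delta_i)>\ell\}}{N-k}\Big|\le\sqrt{\frac{\ln(2/\beta_k)}{2(N-k)}}.$$

(b) The fraction $\hat\pi$ of scenarios outside $I$ that lie in $\mathcal F(x)$ satisfies

$$\mathrm{kl}\big(\hat\pi,\pi(x)\big)\le\frac{\ln(2/\beta_k)}{N-k}.$$

⋆

*Proof:* Consider a fixed $x$ and $n$ independent scenarios. The empirical distribution function of $f(x,\delta)$ deviates somewhere from the true one by more than $t$ with probability at most $2e^{-2nt^2}$, [15]. Likewise, $\mathrm{kl}(\hat\pi,\pi(x))>t$ has probability at most $2e^{-nt}$, [16]. Apply Theorem 1 to these events. ∎

Part (a) is two-sided, includes all positive levels, and needs no non-degeneracy assumption. Each anchor scenario adds roughly $\ln(eN\Lambda/k)$ to $\ln(1/\beta)$, so a small dither costs only a logarithm.

**Remark 1 (Checking an anchor):** Inequality (2) says that $x$ minimizes the two functions $F_v\pm\lambda F_{w^T}$. This is a global condition, and we claim no efficient general method for finding anchors. Crude information on the large program may suffice, however. If $\mathcal X\subseteq\mathbb R^d$ is convex and $F_w$ has an $L$-Lipschitz gradient vanishing at $x$, then (2) follows from $F_v(y)-F_v(x)\ge\frac{\lambda L}2\|y-x\|^2$, which involves the small program alone.

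The condition can also be localized. Fix in advance countably many subsets $\mathcal X_j$, such as balls or assignments of the integer variables, and split $\beta$ among them. Applying Theorem 1 to each, one may check Definition 1 within any $\mathcal X_j$ that contains $x$. ⋆

### B. The size of anchors

Suppose now that the solution $x^*$ for $w$ exists. Let $k^*$ be the size of its smallest anchor, and let $\omega=\sum_iw_i$.

**Theorem 2:** Assume that $R\ge\omega$.

(i) It holds that $k^*\le s^*$.

(ii) If the functions $g(\cdot,\delta_i)$ lie, up to additive constants, in a linear space of dimension $D$, then $k^*\le D$.

(iii) Let $\lambda\le1/2$, and let $\mathcal X$ be any subset of the closed unit ball of $\mathbb R^d$. Suppose that each $f(\cdot,\delta)$ is $C^3$ on this ball, with derivatives of orders one to three of operator norm at most $1$. Suppose also that, for some $\mu\in(0,1]$,

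$$F_w(x)-F_w(x^*)\ge\mu\,\omega\,\|x-x^*\|^2\qquad\text{for all }x\in\mathcal X. \tag{4}$$

Put $m_i=|f(x^*,\delta_i)|$, $n_0=\#\{i:m_i<1/N\}$ and $\tau=\omega^{-1}\sum_{i:\,m_i\ge1/N}w_i/m_i$. Then

$$k^*\le n_0+\frac{2(d+2)^2(2+\tau)^2}{\mu^2}\,\ln\frac{280N^2}{\mu}. \tag{5}$$

(iv) Let $\mathcal X$ and $f$ be as in (iii), and let $N\ge2$. Suppose that the $\rho_i$ have a common value $\rho\ge\eta$, and that $f(x,\delta)$ has a density bounded by $\gamma$ for every $x\in\mathcal X$. Then, with probability at least $1-1/N$, both $n_0$ and $\tau$ are at most $C(\gamma+d)\ln N$, where $C$ is an absolute constant. ⋆

*Proof:* See Section III-B. ∎

Part (ii) includes least squares and nonnegative polynomial losses of bounded degree in $\mathbb R^d$, with arbitrary $c$ and $\mathcal X$. Parts (iii) and (iv) allow integer variables and an arbitrary cost. With high probability they give $k^*=O(\ln^3N)$ for fixed $d$, $\gamma$ and $\mu$, whereas $s^*$ is at least the number of violations. Condition (4) concerns the realized program, and we do not claim that it always holds. These hypotheses only predict the size of anchors; Theorem 1 needs none of them.

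**Remark 2 (Level zero):** For a fixed common $\rho>0$, the bound of [1] on $V(x^*,0)$ remains valid after dithering. It suffices to regard $(\delta_i,\zeta_i)$ as the scenario and to multiply $f$ by $w_i/\rho$. That bound does not pay a logarithm per support scenario and can be considerably sharper at level zero. The two certificates can be combined by splitting $\beta$. ⋆

### C. Limits to improvement

**Theorem 3:** Let $\lambda\le1/2$.

(i) *(The factor in (3) is of the right order.)* Let $1\le k<N$, $\epsilon\in(0,1)$ and $M:=\lfloor R/(6\lambda\eta)\rfloor\ge1$. There are a problem, a rule for the nominal penalties, and a property with $\pi(x)=\epsilon$ for all $x$, such that some $x$ has an anchor of size $k$ outside which no scenario fails, with probability at least

$$\tfrac14\min\Big\{1,\ \binom NkM^k(1-\epsilon)^{N-k}\Big\}.$$

(ii) *(The dither is needed.)* Let $w_i=\rho>0$ be fixed, with no dither, and let $R\ge N\rho$. For every $N$ there is a problem in which, with probability at least $1-2^{-N}$, the solution $x^*$ has an anchor of size one and yet

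$$\max_i f(x^*,\delta_i)\le1,\qquad V(x^*,1)\ge1/3. \tag{6}$$

(iii) *(Inequality (2) is needed.)* Let $\rho_i=\rho>0$ be fixed, with the dither in place. For every $N$ there is a problem in which, with probability at least $1-2^{-N}$, (6) holds although $x^*$ is the solution for some $v\in[0,R]^N$ with a single nonzero entry. ⋆

*Proof:* See Section III-C. ∎

For the event in (i), Theorem 1 gives the upper bound $2\binom Nk\Lambda^k(1-\epsilon)^{N-k}$, and $\Lambda\le208M$. The dependence on $N$, $R$, $\lambda$ and $\eta$ is therefore exact up to an absolute constant to the power $k$.

## III. Proofs

### A. Proof of Theorem 1

We show that a set of decisions that can be anchored for many values of the dither must also solve the small program for many values of its weights. Below, $\mathrm{vol}$ is Lebesgue outer measure on $\mathbb R^k$, $k\ge1$, and

$$B=[-\lambda\eta/2,\ R+\lambda\eta/2]^k.$$

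We use the Rogers–Shephard inequality [17]: a compact convex set $C\subset\mathbb R^k$ with nonempty interior satisfies $\mathrm{vol}(C-C)\le\binom{2k}k\mathrm{vol}(C)\le4^k\mathrm{vol}(C)$.

**Lemma 1:** Let $a,c:\mathcal X\to\mathbb R$ and $p:\mathcal X\to[0,\infty)^k$. For $u\in\mathbb R^k$, write $G_u=c+u\cdot p$ and $H_u=a+u\cdot p$. Let $W$ be a subset of a translate of $[0,\eta]^k$. Suppose that for each $w\in W$ there are $x_w\in\mathcal X$ and $v_w\in[0,R]^k$ with

$$G_{v_w}(y)-G_{v_w}(x_w)\ge\lambda\,|H_w(y)-H_w(x_w)|\qquad\text{for all }y\in\mathcal X. \tag{7}$$

Let $Z$ be the set of $u\in B$ such that some $x_w$ minimizes $G_u$. Then $\mathrm{vol}(W)\le(16/\lambda)^k\,\mathrm{vol}(Z)$. ⋆

*Proof:* Define the regret

$$r_x(u)=\sup_{y\in\mathcal X}\,[G_u(x)-G_u(y)]\in[0,\infty].$$

It is convex and lower semicontinuous in $u$, so $K_\varepsilon(x)=\{u\in B:r_x(u)\le\varepsilon\}$ is compact and convex. By (7), $r_{x_w}(v_w)=0$. Since $p\ge0$, for $u\ge v_w$ componentwise we have $r_{x_w}(u)\le(u-v_w)\cdot p(x_w)$. Hence $K_\varepsilon(x_w)$ has nonempty interior for every $\varepsilon>0$.

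*Step 1: an exchange inequality.* Take $w,w'\in W$, with associated pairs $(x,v)$ and $(x',v')$. The points

$$z^\pm=\tfrac12(v+v')\pm\tfrac\lambda2(w'-w)$$

lie in $B$. Because the terms containing $a$ cancel,

$$G_{z^\pm}=\tfrac12(G_v\mp\lambda H_w)+\tfrac12(G_{v'}\pm\lambda H_{w'}).$$

By (7), $x$ minimizes the first bracket and $x'$ minimizes the second. Therefore

$$\begin{aligned}r_x(z^\pm)&\le\tfrac12\big[(G_{v'}\pm\lambda H_{w'})(x)-(G_{v'}\pm\lambda H_{w'})(x')\big]\\&\le G_{v'}(x)-G_{v'}(x'),\end{aligned} \tag{8}$$

where the last step uses (7) for $w'$ with $y=x$.

*Step 2: overlapping sets have close dithers.* Fix $\varepsilon>0$ and let

$$C_w=\tfrac12v_w+\tfrac12K_\varepsilon(x_w).$$

By convexity, $C_w\subseteq K_{\varepsilon/2}(x_w)$. Suppose that $u\in C_w\cap C_{w'}$, and write $u=(v'+z)/2$ with $z\in K_\varepsilon(x')$. The affine function $\psi(t)=G_t(x)-G_t(x')$ satisfies

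$$\psi(u)\le r_x(u)\le\varepsilon/2,\qquad\psi(z)\ge-r_{x'}(z)\ge-\varepsilon.$$

Thus $\psi(v')=2\psi(u)-\psi(z)\le2\varepsilon$, and (8) gives $z^\pm\in K_{2\varepsilon}(x)$. Since $r_x(v)=0$, it follows that $(v+z^\pm)/2\in K_\varepsilon(x)$, and so $(3v+z^\pm)/4\in C_w$. These two points differ by $\lambda(w'-w)/4$. We have proved that

$$C_w\cap C_{w'}\ne\emptyset\quad\Longrightarrow\quad w'\in w+\tfrac4\lambda\,(C_w-C_w). \tag{9}$$

*Step 3: covering.* Let $O\supseteq Z$ be open, and put $W_\varepsilon=\{w\in W:K_\varepsilon(x_w)\subseteq O\}$. As $\varepsilon\downarrow0$, the compact sets $K_\varepsilon(x_w)$ decrease to $K_0(x_w)\subseteq Z$. Hence $W_\varepsilon$ increases to $W$.

For fixed $\varepsilon$, choose a maximal pairwise disjoint family $\{C_{w_j}\}$ with $w_j\in W_\varepsilon$. It is countable, because its members have nonempty interior. By maximality and (9), the sets $w_j+\frac4\lambda(C_{w_j}-C_{w_j})$ cover $W_\varepsilon$. The Rogers–Shephard inequality now yields

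$$\mathrm{vol}(W_\varepsilon)\le(16/\lambda)^k\sum_j\mathrm{vol}(C_{w_j})\le(16/\lambda)^k\,\mathrm{vol}(O).$$

Lebesgue outer measure is continuous along increasing sequences of sets. Let $\varepsilon\downarrow0$ and take the infimum over $O$. ∎

We turn to (3). If $k=0$, an anchored decision is the solution for $v=0$. It does not depend on the sample, so the probability is at most $\alpha$.

Let $k\ge1$ and fix $I$ with $|I|=k$. Condition on the scenarios, the nominal penalties and the $\zeta_i$ with $i\notin I$. Then $w_I=(w_i)_{i\in I}$ is uniform on a cube of side $\eta$. Put

$$p=(g(\cdot,\delta_i))_{i\in I},\qquad E=\{x:\delta_{I^c}\in A_k(x)\}.$$

For $u\in B$, let $\hat x(u)$ be the preferred minimizer of $G_u=c+u\cdot p$, when it exists. It depends only on $u$ and on the scenarios in $I$. For $E'\subseteq\mathcal X$, let $Y(E')$ be the set of $u\in B$ for which $\hat x(u)$ exists and lies in $E'$.

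We first dispose of ties. The function $\varphi(u)=\inf_yG_u(y)$ is concave. The boundary of the convex set where it is finite has measure zero, and $\varphi$ is differentiable almost everywhere in the interior. At a point $u$ of differentiability, all minimizers of $G_u$ have $p=\nabla\varphi(u)$, and hence the same value of $c$. Suppose that one of them, $x$, equals $\hat x(v)$ for some $v$. Then they all minimize $G_v$, so $x$ precedes the others and $x=\hat x(u)$. Consequently, whenever $x_w=\hat x(v_w)\in E'$ for all $w$ in Lemma 1, we have

$$\mathrm{vol}(Z)\le\mathrm{vol}(Y(E')). \tag{10}$$

Let $W$ be the set of values of $w_I$ for which $I$ is an anchor of some $x\in E$ with $T=[N]$. Taking $a=c+\sum_{i\notin I}w_ig(\cdot,\delta_i)$ turns (2) into (7). Lemma 1 and (10) give

$$\mathrm{vol}(W)\le(16/\lambda)^k\,\mathrm{vol}(Y(E)).$$

For the other choice of $T$, partition $E$ into the sets $E_Q=\{x\in E:Q(x)=Q\}$, $Q\subseteq[N]$. Let $W_Q$ be the set of values of $w_I$ for which $I$ is an anchor of some $x\in E_Q$ with $T=I\cup Q$. Taking $a=c+\sum_{i\in Q\setminus I}w_ig(\cdot,\delta_i)$ gives

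$$\mathrm{vol}(W_Q)\le(16/\lambda)^k\,\mathrm{vol}(Y(E_Q)).$$

The sets $Y(E_Q)$ partition $Y(E)$, so these bounds add up to $(16/\lambda)^k\mathrm{vol}(Y(E))$.

Altogether, the conditional probability that $I$ is an anchor of some $x\in E$ is at most

$$2\Big(\frac{16}{\lambda\eta}\Big)^k\int_B\mathbf 1\{\hat x(u)\text{ exists and }\delta_{I^c}\in A_k(\hat x(u))\}\,du.$$

This expression no longer involves the penalties. For each $u$, the decision $\hat x(u)$ is independent of $\delta_{I^c}$, so the indicator has expectation at most $\alpha$. Since $\mathrm{vol}(B)=(R+\lambda\eta)^k$, the unconditional probability is at most $2\Lambda^k\alpha$. Summing over $I$ proves (3). The last assertion follows from $\sum_{k\ge0}\frac1{(k+1)(k+2)}=1$. □

### B. Proof of Theorem 2

*(i)* Let $I\supseteq Q(x^*)$ be a sub-sample that returns $x^*$. Take $v=w^I$ and $T=I\cup Q(x^*)=I$. Then $F_v=F_{w^T}$, and (2) holds because $\lambda\le1$.

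*(ii)* Minimize $\sum_iv_i$ over $v\ge0$, subject to $F_v-F_w$ being constant on $\mathcal X$. This is a linear program with at most $D$ independent equality constraints, and $w$ is feasible. An optimal vertex $v$ has at most $D$ nonzero entries, and $\sum_iv_i\le\omega\le R$. Its support is an anchor with $T=[N]$.

*(iii)* Let $J=\{i:m_i\ge1/N\}$. We keep $v_i=w_i$ for the $n_0$ indices outside $J$, and sparsify the other weights by random sampling, in the spirit of [9].

For $i\in J$, write $g(\cdot,\delta_i)=h_i+\kappa_i$, where $h_i=f(\cdot,\delta_i)$ if $i\in Q(x^*)$ and $h_i=0$ otherwise. The function $\kappa_i$ is $1$-Lipschitz and satisfies

$$0\le\kappa_i(x)\le\max\{\|x-x^*\|-m_i,\,0\}.$$

Let $a_i=\nabla h_i(x^*)$. For $x=x^*+te\in\mathcal X$, with $t\in(0,2]$ and $\|e\|=1$, define

$$\begin{aligned}\phi_i(x)&=\frac{g(x,\delta_i)-g(x^*,\delta_i)-t\,a_i\cdot e}{t^2}\\&=\int_0^1(1-\theta)\,e^\top\nabla^2h_i(x^*+\theta te)\,e\,d\theta+\frac{\kappa_i(x)}{t^2}.\end{aligned}$$

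Then $|\phi_i|\le\sigma_i:=\frac12+\frac1{4m_i}$, and $\sum_{i\in J}w_i\sigma_i\le\omega(2+\tau)/4$.

Let $x'=x^*+t'e'$ be another such point, with $0\le t-t'\le\varepsilon$ and $\|e-e'\|\le\varepsilon$. Then $\|x-x'\|\le3\varepsilon$, and the two integrals differ by at most $3\varepsilon/2$. Since $\kappa_i$ vanishes within distance $1/N$ of $x^*$ and $\kappa_i(x')\le t'$,

$$\Big|\frac{\kappa_i(x)}{t^2}-\frac{\kappa_i(x')}{t'^2}\Big|\le\frac{|\kappa_i(x)-\kappa_i(x')|}{t^2}+\frac{2\varepsilon\,\kappa_i(x')}{t'^3}\le5N^2\varepsilon.$$

Thus $|\phi_i(x)-\phi_i(x')|\le7N^2\varepsilon$.

Set $\varepsilon=\mu/(56N^2)$. The interval $(0,2]$ is covered by at most $5/\varepsilon$ sets of diameter $\varepsilon$, and the unit sphere by at most $(5/\varepsilon)^d$. Hence $\mathcal X\setminus\{x^*\}$ splits into at most $\mathcal N=(280N^2/\mu)^{d+1}$ classes, on each of which every $\phi_i$ varies by at most $\mu/8$. Pick one point in each class.

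Consider the polytope of vectors $u\in[0,\infty)^J$ such that

$$\sum_Ju_i=\sum_Jw_i,\qquad\sum_Ju_i\sigma_i=\sum_Jw_i\sigma_i,\qquad\sum_Ju_ia_i=\sum_Jw_ia_i.$$

Its vertices have at most $d+2$ nonzero entries, and $(w_i)_{i\in J}$ is the mean of a distribution on them. Let $(v_i)_{i\in J}$ be the average of $\nu$ independent vertices from this distribution. Every vertex satisfies $|\sum_Ju_i\phi_i(x)|\le\omega(2+\tau)/4$. By Hoeffding's inequality [16], for each $x$ the event

$$\sum_J(v_i-w_i)\phi_i(x)<-\mu\omega/4$$

has probability at most $\exp\big(-\nu\mu^2/(2(2+\tau)^2)\big)$.

With $\nu=1+\lfloor2(2+\tau)^2\mu^{-2}\ln\mathcal N\rfloor$, some outcome avoids this event at all picked points. Since $\sum_J|v_i-w_i|\le2\omega$, this outcome satisfies $\sum_J(v_i-w_i)\phi_i(x)\ge-\mu\omega/2$ for all $x\ne x^*$. The terms containing $a_i$ cancel, so by (4)

$$\begin{aligned}F_v(x)-F_v(x^*)&=F_w(x)-F_w(x^*)+t^2\sum_J(v_i-w_i)\phi_i(x)\\&\ge\tfrac12\,[F_w(x)-F_w(x^*)]>0.\end{aligned}$$

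Also $\sum_iv_i=\omega\le R$. The support of $v$ is therefore an anchor with $T=[N]$. Its size is at most $n_0+(d+2)\nu$, which gives (5).

*(iv)* Take a $1/N$-net of $\mathcal X$ with at most $(3N)^d$ points. Let $L=\lceil\log_2N\rceil$ and $z=\ln\big(N(L+1)(3N)^d\big)$. For a net point $y$ and $j\in\{0,\dots,L\}$, the number of indices with $|f(y,\delta_i)|<2^{j+1}/N$ is binomial with mean at most $2^{j+2}\gamma$. Its exponential has mean at most $\exp(2^{j+3}\gamma)$, so the number exceeds $2^{j+3}\gamma+z$ with probability at most $e^{-z}$.

Apply a union bound and use the net point nearest to $x^*$. With probability at least $1-1/N$,

$$\#\{i:m_i<2^j/N\}\le2^{j+3}\gamma+z,\qquad j=0,\dots,L.$$

Then $n_0\le8\gamma+z$. Since $w_i\le2\omega/N$,

$$\tau\le\frac2N\Big[N+\sum_{j=1}^L\frac N{2^{j-1}}\,(2^{j+3}\gamma+z)\Big]\le2+32\gamma L+4z.$$

As $z=O(d\ln N)$, the claim follows. □

### C. Proof of Theorem 3

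*(i)* Let $n=N^2$, $\sigma=4\lambda\eta$ and $\mathcal X=\{0,\dots,M\}^n$. A scenario consists of a uniform label $j\in[n]$ and one Bernoulli($\epsilon$) bit for each $x\in\mathcal X$, all independent. It fails for $x$ when the bit of $x$ equals one. Put

$$c(x)=\frac\sigma2\sum_jx_j(x_j+1),\qquad f(x,\delta)=M-x_j.$$

With probability at least $1/2$ the observed labels $j_1,\dots,j_N$ are distinct. Condition on such labels. Call $x$ a *candidate* if it has exactly $k$ nonzero coordinates, all at observed labels. There are $K=\binom NkM^k$ candidates.

For a candidate $x$, let $I=\{i:x_{j_i}>0\}$. Set $v_i=(x_{j_i}+\frac12)\sigma\le R$ on $I$, and $v_i=0$ elsewhere. In $F_v(y)-F_v(x)$, a coordinate with $x_j>0$ contributes $\frac\sigma2(y_j-x_j)^2$, and any other contributes $\frac\sigma2y_j(y_j+1)$. Hence

$$F_v(y)-F_v(x)\ge\tfrac\sigma2\|y-x\|_1.$$

If the nominal penalties are $\rho_i=v_i$, then

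$$|F_w(y)-F_w(x)|\le F_v(y)-F_v(x)+\eta\|y-x\|_1\le\Big(1+\frac1{2\lambda}\Big)[F_v(y)-F_v(x)].$$

Since $\lambda\le1/2$, the set $I$ is an anchor of $x$ for every value of the dither.

A candidate has no failure outside its set $I$ with probability $\alpha=(1-\epsilon)^{N-k}$, independently of the other candidates. The rule selects such a candidate, if there is one, and sets $\rho_i=v_i$. It succeeds with probability $1-(1-\alpha)^K\ge\frac12\min\{1,K\alpha\}$.

*(ii)* Let $n=3N+1$ and $\Delta=[n]$. The value $1$ has probability $1/2$, and every other value has probability $1/(6N)$. With $q=32N^2$, let $\mathcal X$ consist of the numbers $x=\sum_{j=1}^nx_jq^{-j}$ with digits $x_j\in\{0,\dots,N\}$. Write $x_{<j}=\sum_{l<j}x_lq^{-l}$, and put

$$c(x)=\rho x^2/2,\qquad f(x,j)=1+q^{-j}\big(q^{-j}-(x-x_{<j})\big).$$

Since $0\le x-x_{<j}\le2Nq^{-j}$ for all $j$, we have $f>0$, and $f(x,j)\le1$ exactly when $x_j\ge1$.

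Let $y=\sum_iq^{-\delta_i}\in\mathcal X$, whose digits count the observations. Up to a constant,

$$F_w(x)/\rho=\tfrac12(x-y)^2+\sum_iq^{-\delta_i}x_{<\delta_i}.$$

Suppose that $x$ and $y$ first differ at digit $r$, so that $|x-y|\ge q^{-r}/2$. In passing from $y$ to $x$, only the terms with $\delta_i>r$ change in the last sum. Their total change is at most

$$Nq^{-r-1}\cdot2Nq^{-r}\le(x-y)^2/4$$

in absolute value. Therefore

$$\tfrac\rho4(x-y)^2\le F_w(x)-F_w(y)\le\tfrac{3\rho}4(x-y)^2.$$

Thus $x^*=y$. At least $2N$ values other than $1$ are unobserved, so (6) holds.

With probability $1-2^{-N}$, some scenario equals $1$. Give it the weight $\rho qy\le N\rho$, and give all others weight zero. Then $F_v(x)-F_v(y)=\frac\rho2(x-y)^2$, so this scenario is an anchor.

*(iii)* Let $\Delta=\{0,\dots,3N\}$, where $0$ has probability $1/2$ and the other values are equally likely. Let $\mathcal X$ be the family of $N$-element subsets of $[3N]$, and let $t:\mathcal X\to(0,1)$ be injective. With $L=2+(R+N(\rho+\eta))/\rho$, put

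$$c(x)=R\,t(x)^2/2,\qquad f(x,0)=1-t(x),\qquad f(x,j)=L\,\mathbf 1_{j\notin x}\quad(j\ge1).$$

A set containing all observed nonzero values has $F_w\le R/2+N(\rho+\eta)$. Any other set has $F_w\ge\rho L$, which is larger. Hence $x^*$ contains these values, and (6) follows.

With probability $1-2^{-N}$, some scenario equals $0$. This scenario alone, with weight $R\,t(x^*)$, gives $F_v(x)=\frac R2(t(x)-t(x^*))^2$ up to a constant. Its unique minimizer is $x^*$. □

## IV. Numerical example

We evaluate the bounds on a variant of the input design problem in [1]. No simulation is involved, since the figures hold for every distribution.

Consider the system $z(t+1)=A_\delta z(t)+b_\delta u(t)$ with a given initial state. The scalar actuator has a dead zone, so that $u(t)\in[-10,-1]\cup\{0\}\cup[1,10]$. The decision is $x=(u(0),\dots,u(4))$, the cost $c(x)$ counts the nonzero inputs, and $f(x,\delta)=\|z(5)\|^2$. Ties are broken lexicographically. Unless some scenario is steered exactly to the origin, $s^*=N$ and the bound of [1] equals $1$.

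Each $f(\cdot,\delta)$ is a nonnegative quadratic polynomial in five variables, so Theorem 2(ii) applies with $D=20$. An anchor of size at most $20$ is found by one linear program.

Take $N=10^5$ and $\beta=10^{-7}$. Let the nominal penalties be tuned freely in $[0,\bar\rho]$, and set $\eta=\bar\rho/100$, $R=1.01N\bar\rho$ and $\lambda=1$. Then $\ln(2/\beta_k)<590$ for all $k\le20$.

Corollary 1(a) locates the entire distribution function of $\|z(5)\|^2$ within $\pm0.055$. For part (b), take any prescribed test, such as the safety of the same input on a detailed nonlinear model of the plant. If no scenario outside the anchor fails, the risk is below $0.6\%$. If $1\%$ of them fail, it lies between $0.25\%$ and $2.5\%$. Each of the two certificates has confidence $1-10^{-7}$ and uses only the scenarios that produced the design.
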